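# From BEC Orders to Channel Degradation: The Cost of Padding Polarization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality between two polarization paths over the binary erasure channel (BEC) is known to extend to the Bhattacharyya parameter and the bit-error probability of every binary memoryless symmetric channel (BMSC), once one symbol is added to each path. We ask how many symbols must be added to obtain stochastic degradation. For paths of a common length $n$, the worst-case answer is $\Theta(\log\log n)$. For all large $n$ there is an $a\le 54\log_2\log_2 n+O(1)$ such that, whenever $\gamma$ is no better than $\alpha$ on every BEC, $W^{0^a\gamma}$ is degraded with respect to $W^{1^a\alpha}$ for every BMSC $W$. Conversely, an explicit pair of paths requires $a\ge\log_2\log_2 n-3$, even for the less noisy order.

## I. Introduction

Polar codes [1] turn $2^n$ copies of a BMSC $W$ into synthesized channels $W^\alpha$, indexed by paths $\alpha\in\{0,1\}^n$, and send information over the best of them. These channels can be evaluated numerically [2], [3]. Partial orders (POs) valid for every $W$ remove much of that work [6].

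The strongest PO in common use is channel degradation. It controls the usual reliability parameters simultaneously and survives further polarization. Its classical rules are $0\preceq1$ and $01\preceq10$ [2], [4], [5], and conditional extensions were given by Wu and Siegel [7]. The less noisy order was brought to polar codes in [12]. Over the BEC, comparing two paths means comparing two polynomials, and many further inequalities are known [7]–[10].

Yao et al. [11] connected the two settings. They showed that every BEC inequality $\gamma\preceq_{BEC}\alpha$ gives $\gamma1\preceq_Z1\alpha$ for the Bhattacharyya parameter and $\gamma0\preceq_P1\alpha$ for the bit-error probability, on every BMSC. Their proofs use extremal inequalities for one scalar parameter. Degradation depends on the whole distribution of the likelihood ratio, so those proofs do not apply to it.

In this paper we ask whether a few more symbols give degradation itself. We show that no fixed number does, and we determine the order of growth of the number needed (Table I). To our knowledge, no transfer theorem of this kind was known for degradation or for the less noisy order. Our results are asymptotic. We have not optimized the constants, and we claim no gain at practical lengths.

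**Table I. Symbols needed to transfer every BEC inequality between paths of length $n$**

| Order on BMSCs | Symbols added to each path | Reference |
|---|---|---|
| Bhattacharyya parameter | at most 1 | [11] |
| Bit-error probability | at most 1 | [11] |
| Less noisy | $\Theta(\log\log n)$ | Corollary III.1 |
| Degradation | $\Theta(\log\log n)$ | Corollary III.1 |

Section II collects the known results that we use. Section III proves the main theorems, with the longer arguments deferred to the Appendix. Section IV concludes.

### Notations and definitions

The letters $\alpha,\gamma,\psi,\omega$ denote paths, read from left to right, where $0$ is the check-node transform and $1$ the variable-node transform. We write $|\omega|$ for the length, $\bar\omega$ for the bitwise complement, and $n_0(\omega),n_1(\omega)$ for the numbers of zeros and ones. Put
$$\ell_\omega=2^{n_0(\omega)},\qquad w_\omega=2^{n_1(\omega)},\qquad \sigma_\omega=\sum_{i:\,\omega_i=0}\frac1{w_{\omega_1\cdots\omega_i}},\qquad \bar\sigma_\omega=\sigma_{\bar\omega}.$$
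Both $\sigma_\omega$ and $\bar\sigma_\omega$ are at most $|\omega|$. The polynomial $Z_\omega(x)$ is the erasure probability of $\mathrm{BEC}(x)^\omega$, so $Z_0(x)=2x-x^2$ and $Z_1(x)=x^2$.

## II. Partial Orders for BMSC and BEC

### A. Channel Degradation

Write $V\preceq V'$ if $V$ is degraded with respect to $V'$, and $\gamma\preceq\alpha$ if $W^\gamma\preceq W^\alpha$ for every BMSC $W$. The rules $0\preceq1$ and $01\preceq10$ may be applied anywhere in a path.

A BMSC $V$ is a mixture of binary symmetric channels (BSCs) whose crossover probability $\delta\le1/2$ is revealed to the receiver. Let $D(V)$ be the random variable $1-2\delta$.

**Proposition II.1** ([14, Ch. 4])**.** $V\preceq V'$ if and only if $\mathbb E(D(V)-u)_+\le\mathbb E(D(V')-u)_+$ for all $u\in[0,1)$.

Write $V\preceq_{LN}V'$ if $V'$ is less noisy than $V$. This order is implied by degradation. It implies the corresponding inequality between the $\chi^2$-divergences of output distributions [15]. Taking an input distribution of mean $\sqrt{1-\epsilon}$ on $\{\pm1\}$ as the reference, we see that
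$$J_\epsilon(V)=\mathbb E\,\frac{\epsilon D(V)^2}{1-(1-\epsilon)D(V)^2},\qquad 0<\epsilon\le1,$$
is monotone under $\preceq_{LN}$.

### B. Partial Orders in BEC

Write $\gamma\preceq_{BEC}\alpha$ if $Z_\alpha\le Z_\gamma$ on $[0,1]$. We use one known instance, $100\preceq_{BEC}011$ [8].

### C. A Moment Inequality

The following is a consequence of Latała's two-sided estimate for i.i.d. nonnegative sums.

**Proposition II.2** ([16])**.** There is an absolute constant $C_0\ge1$ with the following property. If $X,X_1,\dots,X_m$ are i.i.d., bounded and nonnegative, and $q\ge1$, then for some $q'\in[\max(1,q/m),q]$,
$$\|X_1+\dots+X_m\|_q\le C_0\,(q/q')\,m^{1/q'}\|X\|_{q'}.$$

## III. New Partial Orders for BMSC

**Definition III.1.** Let $a(n)$ be the least $a$ such that
$$\gamma\preceq_{BEC}\alpha\ \Longrightarrow\ 0^a\gamma\preceq1^a\alpha\qquad\text{for all }\alpha,\gamma\in\{0,1\}^n.$$
Define $a_{LN}(n)$ in the same way with $\preceq_{LN}$.

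**Remark III.1.** No other padding is more efficient. By the classical rules, a path obtained by inserting $a$ symbols anywhere in $\omega$ lies between $0^a\omega$ and $1^a\omega$ under $\preceq$.

**Theorem III.1.** For all sufficiently large $n$, $a(n)\le54\log_2\log_2n+O(1)$.

**Theorem III.2.** For all sufficiently large $n$, $a_{LN}(n)\ge\log_2\log_2n-3$.

Since $a_{LN}(n)\le a(n)$, these give the following.

**Corollary III.1.** Both $a(n)$ and $a_{LN}(n)$ are $\Theta(\log\log n)$.

To prove Theorem III.1, we bound both channels by BEC networks with random erasure probabilities. The prefix creates a margin between the inputs of the two networks. That margin lets us compare their Laplace transforms and upper tails, and a short suffix converts these comparisons into degradation.

### A. From Channels to Random Networks

For $s\in[0,\infty]$ put $s^*=-\ln(1-e^{-s})$. This is a decreasing convex involution, and
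$$s^*\ge\max\{e^{-s},\ln(1/s)\},\qquad s^*\le2e^{-s}\ \ (s\ge1),\qquad s^*\le\ln(2/s)\ \ (s\le1).\tag{1}$$

We use the network description of polarization from [13]. The network of the empty path is one edge. The networks of $\omega0$ and $\omega1$ consist of two copies of the network of $\omega$, in series and in parallel respectively. A *route* between the terminals has $\ell_\omega$ edges, and a minimal cut has $w_\omega$ edges.

Give each edge $e$ a *level* $L_e\in[0,\infty]$, and erase it independently with probability $e^{-L_e}$. The level $L$ of the network is defined by letting $e^{-L}$ be the probability that the terminals are disconnected. Levels add in parallel, starred levels add in series, and $L$ is at most the sum of the levels in any cut.

For a random level $A$, let $A^\omega$ be the level of the network with i.i.d. edge levels distributed as $A$. Replacing $01$ by $10$ identifies vertices, so it stochastically increases $A^\omega$.

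For constant $A=s$, write $g_\omega(s)=A^\omega=-\ln Z_\omega(e^{-s})$. Thus $\gamma\preceq_{BEC}\alpha$ means $g_\gamma\le g_\alpha$. We have
$$g_1(s)=2s,\qquad g_0(s)=s-\ln(2-e^{-s}),\qquad g_\omega(s)^*=g_{\bar\omega}(s^*).$$
So $g_\omega$ is increasing and convex, with $g_\omega(0)=0$. Induction gives
$$w_\omega(s-\sigma_\omega)\le g_\omega(s)\le w_\omega s,\qquad \ell_\omega(s^*-\bar\sigma_\omega)\le g_\omega(s)^*\le\ell_\omega s^*.\tag{2}$$
These bounds correspond to the leading terms computed in [13]. Moving all ones to the front, and counting symbols, we also get
$$g_\omega(s)^*\ge\ell_\omega e^{-w_\omega s},\qquad |\omega|+1\le\min\{w_\omega(\sigma_\omega+1),\ \ell_\omega(\bar\sigma_\omega+1)\}.\tag{3}$$

From now on $n$ is sufficiently large, and $M$ is the power of two with $200\ln n\le M<400\ln n$. Define
$$s^+=\max\{Ms,\ (s^*/M)^*\},$$
and let $s^{(k)}$ be the $k$-fold iterate. For $s\ge1$ we have $s^+=Ms$, because $(s^*/M)^*\le s+\ln M$. Convexity of $g_\omega$ and $g_{\bar\omega}$ gives
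$$g_\omega(s^+)\ge Mg_\omega(s),\qquad g_\omega(s^+)^*\le g_\omega(s)^*/M.\tag{4}$$

**Definition III.2.** A pair $(s,y)$ is a *corner* of $A$ if $\mathbb P(A<s)\le e^{-y}$, or equivalently $\mathbb P(A\ge s)\ge e^{-y^*}$. We call $B$ *$k$-better* than $A$ if $(s^{(k)},y^{(k)})$ is a corner of $B$ whenever $(s,y)$ is a corner of $A$.

For a random level $L$ put
$$\Lambda_L(\lambda)=-\ln\mathbb Ee^{-\lambda L},\qquad \Phi_T(L)=\mathbb E(1-e^{T-L})_+ .$$

**Proposition III.1.** Let $a_1=4(13\log_2M+2)$. For every BMSC $W$ there are random levels $A,B$, with $B$ 13-better than $A$, such that for every path $\omega$ and every $u=1-e^{-T}\in[0,1)$,
$$\mathbb E\big(D(W^{0^{a_1}\omega})-u\big)_+\le e^{-T}\Phi_T(A^\omega),\qquad \mathbb E\big(D(W^{1^{a_1}\omega})-u\big)_+\ge e^{-T}\Phi_T(B^\omega).$$

**Proof:** See Appendix A. ∎

### B. POs from BEC to BMSC

The main step is the following comparison.

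**Proposition III.2.** Let $\gamma\preceq_{BEC}\alpha$ have length $n$, and let $B$ be 13-better than $A$.

1. $\Lambda_{A^\gamma}(\lambda)\le\Lambda_{B^\alpha}(\lambda)$ for $0<\lambda\le1$.
2. If $0<T<\infty$, $K\ge\max(1,T^*)$ and $\mathbb P(A^\gamma\ge T)\ge e^{-K}$, then $\mathbb P(B^\alpha\ge T)\ge e^{-M^2K}$.

**Proof:** See Appendices B–D. ∎

**Proof of Theorem III.1.** Take $A,B$ from Proposition III.1. Put $U=A^\gamma$, $V=B^\alpha$ and $m=2^{a_2}=16M^2$. We claim that for all $T\in[0,\infty)$,
$$\Phi_T(U^{0^{a_2}})\le\Phi_T(V^{1^{a_2}}).\tag{5}$$

Let $\Phi=\Phi_T(U)$. For $x,x'\in[0,1]$ and $c\ge1$,
$$\big(1-c(x+x'-xx')\big)_+\le(1-cx)_+(1-cx')_+ .$$
Hence the left side of (5) is at most $\Phi^m$. The case $\Phi=0$ is trivial. If $\Phi=1$, then $U=\infty$ almost surely, and part 1 gives $V=\infty$.

*Case $0<\Phi\le7/8$.* Define $T'$ by $1-e^{T-T'}=\Phi/2$, and put $K=8\ln(1/\Phi)\ge\max\{1,\ln(2/\Phi)\}$. Then $T'^*\le K$ and $\mathbb P(U\ge T')\ge\Phi/2\ge e^{-K}$. By part 2,
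$$\Phi_T(V^{1^{a_2}})\ge\Phi_T(V)\ge(\Phi/2)\,e^{-M^2K}\ge\Phi^m.$$

*Case $7/8<\Phi<1$.* Write $1-\Phi=\mathbb E\min(1,e^{T-U})=e^{-d}$, so $d>\ln8$. Put $\lambda=d/(T+d)$. Splitting at $U=T$ and using Jensen's inequality,
$$\mathbb Ee^{-\lambda U}\le e^{-d}+e^{-\lambda T}e^{-\lambda d}=2e^{-d}.$$
By part 1,
$$1-\Phi_T(V^{1^{a_2}})\le e^{\lambda T}(\mathbb Ee^{-\lambda V})^m\le e^{d}(2e^{-d})^m\le e^{-d}=1-\Phi.$$

This proves (5). Propositions II.1 and III.1 now give $0^{a_1}\gamma0^{a_2}\preceq1^{a_1}\alpha1^{a_2}$. By Remark III.1,
$$a(n)\le a_1+a_2=54\log_2M+12.\qquad∎$$

### C. An Example That Needs Unbounded Padding

**Lemma III.1.** If $m\ge1$ and $r\ge(m+2)2^m$, then
$$1^m0^{r+m}1^r\preceq_{BEC}0^m1^{r+m}0^r.$$

**Proof:** Call the two paths $\gamma$ and $\alpha=\bar\gamma$. Put $\mu=2^m$ and $\rho=2^r\ge(4\mu)^\mu$. The inequality $Z_\alpha(x)\le Z_\gamma(x)$ reads $Z_\gamma(x)+Z_\gamma(1-x)\ge1$, so we may assume $x\le1/2$. We have
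$$Z_\alpha(x)^{1/\rho}\le\rho^{1/\rho}\big(1-(1-x)^\mu\big)^\mu,\qquad Z_\gamma(x)^{1/\rho}\ge1-e^{-\mu\rho x^\mu}.$$
If $x\le1/(2\mu)$, the first bound is at most $2(\mu x)^\mu\le\frac12\min(1,\mu\rho x^\mu)$, which is at most the second. Otherwise, the first is at most $\rho^{1/\rho}(1-2^{-\mu})\le1-2^{-\mu-1}$, and the second is at least $1-e^{-\mu2^\mu}$. ∎

**Proof of Theorem III.2.** Take the pair of Lemma III.1 with $m=\lfloor\frac12\log_2n\rfloor$ and $r=\lfloor n/2\rfloor-m$. We first treat even $n$. It suffices to show that $0^a\gamma\preceq_{LN}1^a\alpha$ fails whenever $2^a\le m/2$.

Let $W$ erase its input with probability $1/2$ and otherwise act as $\mathrm{BSC}(\delta)$. Give erased edges capacity $0$ and the other edges capacity $1$. Let $F_\omega$ be the maximum flow, so flows add in parallel and the minimum is taken in series.

As $\delta\to0$, with probability tending to one no bit is flipped, and then $1-D(W^\omega)^2=\delta^{F_\omega+o(1)}$. For an integer $k\ge1$ and $\epsilon=\delta^{k-1/2}$, it follows that $J_\epsilon(W^\omega)\to\mathbb P(F_\omega\ge k)$. So the less noisy relation would imply
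$$\mathbb P(F_{0^a\gamma}\ge k)\le\mathbb P(F_{1^a\alpha}\ge k).\tag{6}$$
Put $p=2^{-2^a}\ge\mu^{-1/2}$ and $k=p\mu\rho/2$.

The network of $0^a\gamma$ consists of $\mu\rho^2$ copies of $0^a1^m$, each with flow $\mathrm{Bin}(\mu,p)$. If all these flows are at least $p\mu/2$, the total flow is at least $k$. By Chernoff's bound,
$$-\ln\mathbb P(F_{0^a\gamma}\ge k)\le2\mu\rho^2e^{-\sqrt\mu/8}.$$

A copy of $1^a0^m$ has flow at most $2^a$, and its flow is positive with probability $(1-p)^\mu\le e^{-\sqrt\mu}$. The network of $1^a\alpha$ is a series of $\rho$ groups of $\mu\rho$ parallel copies. Each group needs at least $k'=k/2^a\ge\mu\rho/(m\sqrt\mu)$ copies with positive flow. This has probability at most $(e\mu\rho e^{-\sqrt\mu}/k')^{k'}\le e^{-k'}$. Hence
$$-\ln\mathbb P(F_{1^a\alpha}\ge k)\ge\frac{\mu\rho^2}{m\sqrt\mu}.$$
For large $m$ this contradicts (6).

For odd $n$, append $0$ to both paths. This preserves the BEC order and squares both sides of (6). ∎

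**Remark III.2.** For this pair, the classical rules give $0^a\gamma\preceq1^a\alpha$ only if $a\ge m$, as one sees by counting ones in the first $a+m$ positions. The least $a$ for which the relation actually holds has order $\log m$.

## IV. Conclusion

Every BEC inequality between paths of length $n$ becomes a degradation on all BMSCs after $O(\log\log n)$ symbols are added. This order of growth is optimal, also for the less noisy order, whereas one symbol suffices for $\preceq_Z$ and $\preceq_P$. We have not determined the leading constant of $a(n)$, nor whether bounded padding suffices for the more capable order.

## Appendix

### A. Proof of Proposition III.1

Put $\phi(s)=2(s^*/2)^*$. Then $\phi(s)\ge2s$ and $\phi(s)^*\le s^*/2$, so $\log_2M$ applications of $\phi$ give at least $s^+$.

Let $C$ be any random level, and let $(s,y)$ be a corner of $C^{0000}$. Put $p=\mathbb P(C\ge(s^*/2)^*)$. If $C^{0000}\ge s$, each of its eight series pairs contains an edge of level at least $(s^*/2)^*$. Hence $e^{-y^*}\le Z_{011}(p)^2$. Since $100\preceq_{BEC}011$,
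$$\mathbb P(C^{1111}<\phi(s))\le(1-p^2)^8=(1-Z_{100}(p))^2\le(1-e^{-y^*/2})^2=e^{-\phi(y)}.$$
So $(\phi(s),\phi(y))$ is a corner of $C^{1111}$.

Repeatedly replace the last four zeros by ones in this way, and move those ones to the front. It follows that a corner $(s,y)$ of $C^{0^{4j}}$ gives the corner $(\phi^j(s),\phi^j(y))$ of $C^{1^{4j}}$.

Now define $C$ by $1-e^{-C}=D(W)^2$, and put
$$A=\phi(C^{0^{a_1}}),\qquad B=\tfrac12C^{1^{a_1}}.$$
With $j=a_1/4$, a corner $(s,y)$ of $A$ gives the corner $(\phi^{j-2}(s),\phi^j(y))$ of $B$. Thus $B$ is 13-better than $A$.

*Upper bound.* Check nodes multiply $D$. Hence, for $D=D(W^{0^{a_1}})$, we have $A=-2\ln(1-D)\ge\ln\frac{1+D}{1-D}$. So $A$ bounds the magnitude of the log-likelihood ratio.

Such a bound propagates through $\omega$. At a variable node, the magnitude is at most the sum of the incoming magnitudes. At a check node, the quantity $x=e^{-\text{magnitude}}$ becomes $(x'+x'')/(1+x'x'')\ge x'+x''-x'x''$. Since $\tanh(L/2)\le1-e^{-L}$, we obtain a coupling with $D(W^{0^{a_1}\omega})\le1-e^{-A^\omega}$.

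*Lower bound.* Condition on the crossover probabilities of all copies of $W$. Each copy of $W^{1^{a_1}}$ then has Bhattacharyya parameter $e^{-B}$. These parameters multiply at a variable node, and give at most $Z'+Z''-Z'Z''$ at a check node. As $2P_e\le Z$, the conditional mean of $D(W^{1^{a_1}\omega})$ is at least $1-e^{-B^\omega}$. Jensen's inequality completes the proof. ∎

### B. Two Lemmas on the BEC

In the rest of the Appendix all paths have length at most $n$.

Call a level $s$ *low* if $s^*\ge M/4$. If $s$ is low then $s^+\le2$, and otherwise $s^+\ge1$. Call $s$ *alive* for $\omega$ if
$$g_\omega(s)^*\le\min\{2n,\ \ell_\omega+|\omega|\}.$$
If $s$ is not alive and $\omega$ is nonempty, then $g_\omega(s)^*>|\omega|+1$.

**Lemma B.1.**

(a) If $s\ge1$ and $g_\omega(s)^*\le2n$, then $\sigma_\omega\le s^+/2$. Hence $g_\omega(s')\ge w_\omega s'/2$ for all $s'\ge s^+$.

(b) If $s$ is low and $s^*\le4\bar\sigma_\omega$, then $g_\omega(s^+)\ge n^2$.

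(c) If $s$ is alive, then $g_\omega(s^{(3)})\ge\max\{|\omega|+1,\min(w_\omega,n^2)\}$. If $s$ is also low, then $s^*\le4\bar\sigma_\omega$.

**Proof:** (a) By (2), every prefix $\psi$ has $g_\psi(s)^*\le3n$. By (3), $n_0(\psi)\le2(w_\psi s+\ln3n)$. So the zeros that occur at width $2^j$ contribute at most $\min\{2s+2^{1-j}\ln3n,\ 2^{-j}n\}$ to $\sigma_\omega$. The sum over $j$ is at most $Ms/2$.

(b) Define $s_1$ by $s_1^*=s^*/10\le0.4\bar\sigma_\omega$. Suppose that $g_\psi(s_1)<1/2$ for every prefix $\psi$. Then each symbol $1$ lowers the starred level by at least $\ln(1+e^{-1/2})>0.4$. This gives $g_\omega(s_1)^*\le\ell_\omega(s_1^*-0.4\bar\sigma_\omega)\le0$, which is impossible.

So some prefix has $g_\psi(s_1)\ge1/2$. By (1),
$$s^+/s_1\ge\tfrac12e^{s^*/10-s^*/M}\ge n^5/3.$$
Convexity gives $g_\psi(s^+)\ge n^5/6$, and (2) gives $g_\omega(s^+)\ge n^2$.

(c) If $s$ is low and $s^*>4\bar\sigma_\omega$, then (2) and (3) give $g_\omega(s)^*\ge\frac34\ell_\omega s^*>\ell_\omega+|\omega|$. So (b) applies to every low alive level. If $s$ is not low, apply (a) to $s^+$. This gives $g_\omega(s^{(3)})\ge w_\omega(\sigma_\omega+1)$, and (3) finishes the proof. ∎

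Say that a set of edges *reaches $T$ at level $s$* if the network has level at least $T$ whenever those edges have level at least $s$.

**Lemma B.2.** Let $0<T<\infty$ and $\tau\ge\ln(\ell_\omega/T^*)$.

(a) If $s\ge1$ and $g_\omega(s)\ge T$, some set of at most $\ell_\omega\max(1,\tau/s)$ edges reaches $T$ at level $s^+$.

(b) If $t\ge\max(M,\tau/10)$ and $s\le t\le g_\omega(s)$, some set of at most $2^{|\omega|+1}t/g_\omega(s)$ edges reaches $T$ at level $s^+$.

**Proof:** Put $\tau_0=\ln(\ell_\omega/T^*)$. Given a prefix $\psi$, keep only one branch at each later parallel step. This leaves $w_\psi\ell_\omega$ edges, forming copies of $\psi$ in series. By (1), they reach $T$ at level $s^+$ provided that
$$g_\psi(s^+)\ge\max(\tau_0,0)+1.\tag{7}$$

(a) If $s^+\ge\tau_0+1$, take $\psi$ empty. Otherwise $\tau_0>Ms-1$. Take the longest prefix $\psi$ with $w_\psi s\le\tau_0/2$. If $\psi=\omega$, we have kept the whole network and are done.

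If not, then $w_\psi s>\tau_0/4$. Moreover $g_\psi(s)^*\le2n$, since otherwise (2) and (3) would give
$$g_\omega(s)^*\ge\frac{\ell_\omega}{2\ell_\psi}\,g_\psi(s)^*\ge\tfrac12\ell_\omega e^{-\tau_0/2}>T^*.$$
Lemma B.1(a) gives $g_\psi(s^+)\ge M\tau_0/8$, which implies (7).

(b) Take the shortest prefix $\psi$ with $g_\psi(s)\ge t$. Then $g_\psi(s)\le2t$, so $g_\omega(s)\le2t\,w_\omega/w_\psi$. This bounds the number of edges, and (4) gives (7). ∎

### C. Laplace Transforms and Proof of Proposition III.2, Part 1

Call $(y,\kappa)$ an *anchor* of $A$ in either of two cases:

- $\kappa=1$ and $(y,y)$ is a corner of $A$;
- $\kappa>1$ and $(\kappa\max(1,y),y)$ is a corner of $A$.

Decreasing $y$, or decreasing $\kappa$ to any value at least $1$, preserves this property. By Markov's inequality, $(\Lambda_A(1)/2,1)$ is always an anchor. We also use
$$\mathbb P(L<v)\le e^{\lambda v-\Lambda_L(\lambda)},\qquad \mathbb P(L\ge v)\le2\Lambda_L(1/v).\tag{8}$$

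**Lemma C.1.** If $B$ is $k$-better than $A$, where $k\ge1$, and $(y,\kappa)$ is an anchor of $A$, then $\Lambda_{B^\omega}(1/\kappa)\ge g_\omega(y^{(k-1)})$.

**Proof:** The corner of $B$ obtained from the anchor shows that $B/\kappa\ge y^{(k)}$ with probability at least $1-e^{-y^{(k)}}$. Hence
$$\Lambda_B(1/\kappa)^*\le2(y^{(k)})^*\le(y^{(k-1)})^*.$$
For $\lambda\le1$, concavity gives $(x+x'-xx')^\lambda\le x^\lambda+x'^\lambda-(xx')^\lambda$. By induction, $\Lambda_{B^\omega}(\lambda)\ge g_\omega(\Lambda_B(\lambda))$. ∎

**Lemma C.2.** For $v\ge1$,
$$v\,\Lambda_{A^\omega}(1/v)\le S/M,\qquad\text{where }S=\sup\{\kappa\,g_\omega(y^{(3)}):(y,\kappa)\text{ is an anchor of }A,\ \kappa\le v\}.$$

**Proof:** We may assume $\Lambda_A(1)<\infty$. Write $g=g_\omega$.

*Step 1: integer levels.* Given $A$, let $\xi=\lceil A\rceil+1$ with probability $1-e^{-2A}$, and let $\xi=0$ otherwise. Then $\mathbb E[e^{-\xi}\mid A]\le e^{-A}$. The disconnection probability is increasing and multilinear in the erasure probabilities. So Jensen's inequality gives $\Lambda_{A^\omega}(1/v)\le\Lambda_{\xi^\omega}(1/v)$.

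For integers $j\ge1$ put
$$y_j=-\ln\mathbb P(\xi<j),\qquad\kappa_j=\max\{1,\ j/\max(4,y_j)\}.$$
Since $y_j\le\Lambda_A(2)\le2\Lambda_A(1)$, the pair $(y_j/4,1)$ is an anchor. If $\kappa_j>1$, then $j>4$ and $\{A<j/4\}\subset\{\xi<j\}$. So $(y_j/4,\kappa_j)$ is an anchor in every case.

The sequence $\kappa_j$ is nondecreasing and unbounded. Let $J$ be the first index with $\kappa_J>v$. Then $(y_J/4,v)$ is an anchor.

*Step 2: a random cut.* Generate each $\xi_e$ as a nondecreasing function of an independent uniform label. Define a *key* and a cut recursively:

- For one edge, take its label and the edge itself.
- In parallel, take the larger key and the union of the two cuts.
- In series, take the smaller key and the cut that belongs to it.

The key is the largest label in the cut. Let $N_j$ count the edges of the cut with $\xi_e\ge j$, and put $c(u)=\mathbb E[N_j\mid\text{key}=u]$. A series step leaves $c$ unchanged. A parallel step replaces it by $c(u)+\mathbb E[c(\text{key})\mid\text{key}<u]$. Hence $c$ is always nondecreasing.

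A parallel step doubles $\mathbb EN_j$. For a series step, let $p$ be the probability that the key of one copy corresponds to $\xi\ge j$. As a function of the upper quantile $x$ of that key, $c$ is nonincreasing and vanishes for $x>p$. By Chebyshev's integral inequality, the new mean satisfies
$$\int_0^p2x\,c\,dx\le p\int_0^pc\,dx.$$
The derivative of $g_0$ at the corresponding level is $2p/(1+p)\ge p$. The chain rule therefore gives
$$\mathbb EN_j\le\min(1,y_j)\,g'(y_j).$$

The event that the key corresponds to $\xi<J$ has probability $e^{-g(y_J)}$. On this event $\xi^\omega\le\sum_{j<J}N_j$. Conditioning on it does not increase $\mathbb EN_j$, since $c$ is monotone. Jensen's inequality gives
$$v\,\Lambda_{A^\omega}(1/v)\le v\,g(y_J)+\sum_{j<J}\min(1,y_j)\,g'(y_j).\tag{9}$$

*Step 3: summation.* The first term in (9) is at most $4S/M^3$. In the sum, put the indices with $y_j\ge n$ in one group, and group the others by the dyadic range of $y_j$.

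A group with largest index $j$ contributes at most $4\kappa_j\,g(4y_j)$. For a dyadic group this follows from $g'(2y_j)\le g(4y_j)/(2y_j)$. For the remaining group it follows from $g'\le w_\omega\le g(2y_j)/y_j$.

With $y=y_j/4$, convexity bounds this contribution by $64S\,y/y^{(3)}$. The ratio $y/y^{(3)}$ is at most $M^{-3}$. For $y\le1$ it is also at most $2\sqrt y/M^2$, because $y^+\ge\sqrt y/2$ by (1). There are $O(\log n)$ groups with $y>1$, and the bounds for the other groups form a geometric series. So (9) is $O(S/M^2)$. ∎

**Proof of part 1.** The quantity $v\Lambda_L(1/v)$ is nondecreasing in $v$. For every anchor of $A$ with $\kappa\le v$, Lemma C.1 therefore gives
$$v\,\Lambda_{B^\alpha}(1/v)\ge\kappa\,g_\alpha(y^{(12)})\ge\kappa\,g_\gamma(y^{(3)}).$$
Now apply Lemma C.2 to $\gamma$. ∎

### D. Proof of Proposition III.2, Part 2

Suppose that $\mathbb P(B^\alpha\ge T)<e^{-M^2K}$. Put $\ell=\ell_\gamma$ and $\tau=\ln(\ell/T^*)$. Letting $s\to0$ in (2) shows that $\ell_\alpha\le\ell$. By (1), $T\le\max(\tau,0)+1$.

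The following statements hold for any random level than which $B$ is 12-better.

**(X1)** No anchor $(y,\kappa)$ satisfies $g_\gamma(y^{(10)})\ge T$ or $g_\gamma(y^{(10)})\ge\max(1,T/\kappa)$.

Indeed, Lemma C.1, (4) and (8) would give $\mathbb P(B^\alpha<T)\le e^{-T}$ or $\mathbb P(B^\alpha<T)\le e^{-1}$ respectively. In both cases $\mathbb P(B^\alpha\ge T)\ge e^{-K}$.

**(X2)** If $(s,y)$ is a corner and $E$ edges of $\alpha$ reach $T$ at level $s^{(12)}$, then $Ey^*\ge E\,(y^{(12)})^*>M^2K$.

Indeed, those edges all have level at least $s^{(12)}$ with probability at least $e^{-E(y^{(12)})^*}$.

#### Case 1: $\tau\le10M$

Put $\eta=e^{-\tau}$, $\eta_1=\max(1,\eta)$ and $q=\max\{1,K/(\ell\eta_1)\}$. Let $R=1-e^{-A}$ and $R_\gamma=1-e^{-A^\gamma}$. The hypothesis gives
$$\|R_\gamma\|_q\ge e^{-T^*-K/q}\ge e^{-2\ell\eta_1}.$$

Write $\gamma=1^{m_0}01^{m_1}0\cdots01^{m_z}$. The variables $1-e^{-L}$ multiply in series and are subadditive in parallel. Apply Proposition II.2 to each run of ones, starting with the last. We obtain $1\le q_0\le\dots\le q_{z+1}=q$, with $d_j=\log_2(q_{j+1}/q_j)\le m_j$, such that
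$$\|R_\gamma\|_q^{1/\ell}\le\|R\|_{q_0}\prod_{j=0}^z\big(C_0\,2^{d_j+m_j/q_0}\big)^{2^{-j}}.$$

Let $\psi$ be the shortest prefix of $\gamma$ with $w_\psi\ge q/q_0$. Then $w_\psi\le2q/q_0$ and $\sum_j2^{-j}d_j\le\bar\sigma_\psi$. Also $\sum_j2^{-j}m_j=\bar\sigma_\gamma$. Hence $\|R\|_{q_0}\ge e^{1-b}$, where
$$b=2\eta_1+\bar\sigma_\psi+\bar\sigma_\gamma/q_0+2\ln C_0+1.$$
It follows that
$$\mathbb P(R\ge e^{-b})\ge\mathbb ER^{q_0}-e^{-q_0b}\ge e^{-q_0b}.$$
So $A$ has a corner $(s,y)$ with $s^*=b$ and $y^*=q_0b$.

*Suppose $b\le M\eta_1/4$.* Then $(s^{(3)})^*\le\eta$. For $\eta\ge1$ this is immediate. For $\eta<1$ it follows from $s^{(3)}\ge M^2$ and $\eta\ge e^{-10M}$. So a single route, with at most $\ell$ edges, reaches $T$ at level $s^{(3)}$.

If $q>1$, then $\ell y^*\le MK$. If $q=1$, then $y=s$ and $\ell(y^{(3)})^*\le T^*\le K$. Both contradict (X2).

*Suppose $b>M\eta_1/4$.* Then $y\le s$ are low, and $b\le4\max(\bar\sigma_\psi,\bar\sigma_\gamma/q_0)$.

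If $y^*\le4\bar\sigma_\gamma$, Lemma B.1(b) gives $g_\gamma(y^+)\ge n^2\ge T$. This contradicts (X1) for the anchor $(y,1)$.

Otherwise $b\le4\bar\sigma_\psi\le4n$. Then $\psi$ is nonempty, so $q>1$ and $\ell q\le K$. Lemma B.1(b) and (2) give
$$g_\alpha(s^+)\ge g_\gamma(s^+)\ge\frac{w_\gamma n^2}{2w_\psi}.$$
By Lemma B.2(b) with $t=M$, some $E\le8M\ell q/(q_0n^2)$ edges of $\alpha$ reach $T$ at level $s^{(2)}$. Then $Ey^*\le32MK/n$, contradicting (X2).

#### Case 2: $\tau>10M$

Put $t=\tau/10$.

*Step 1: truncation.* Define $\tilde A\le\min(A,\tau)$ by $\tilde A^*=A^*+\tau^*$. Induction on the path gives
$$(\tilde A^\gamma)^*\le(A^\gamma)^*+\ell\tau^*\le(A^\gamma)^*+2T^*.$$

Define $A'\le\tau$ by $\mathbb P(A'\ge s)=\mathbb P(\tilde A\ge s)^{1/M}$. Then $B$ is 12-better than $A'$. **Corners and anchors now refer to $A'$.** Since $\tilde A$ is distributed as the minimum of $M$ copies of $A'$, the usual sprinkling argument gives
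$$\mathbb P(\tilde A^\omega\ge v)\le\mathbb P(A'^\omega\ge v)^M.\tag{10}$$

Obtain $\gamma'$ from $\gamma$ by deleting every zero after the first $\lfloor\tau/2\rfloor$ zeros. Let $r$ be the number deleted, and put
$$\pi=\mathbb P(\tilde A^{\gamma'}\ge5t).$$
The path $\gamma'0^r$ is obtained from $\gamma$ by moving ones to the left. So, with probability at least $e^{-K}$, a series of $2^r$ copies of $\tilde A^{\gamma'}$ has starred level at most $3T^*$.

On that event, at least half of the copies have starred level at most $6\ell_{\gamma'}e^{-\tau}\le e^{-\tau/2}$, and hence level at least $5t$. A union bound gives
$$\pi\ge\tfrac14e^{-2K/2^r}.\tag{11}$$

*Step 2: comparison of $\gamma'$ with $\gamma$.* Suppose that $g_{\gamma'}(s)\ge t$, or that $r>0$ and $g_{\gamma'}(s)\ge1$. We claim that
$$g_\gamma(s^{(4)})\ge T,\qquad\text{and}\qquad g_\gamma(s^+)\ge g_{\gamma'}(s)\ \text{ if }s\text{ is low}.\tag{12}$$

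For $r=0$ this follows from (4). For $r>0$, write $\gamma'=\psi1^m$, where $\psi$ is the prefix of $\gamma$ ending at its $\lfloor\tau/2\rfloor$-th zero. Then $g_\psi(s)\ge2^{-n}$ and $\ell_\psi\ge2n$, so $s$ is alive for $\psi$.

Lemma B.1(c) gives $g_\psi(s^{(3)})\ge\tau/2$. Therefore $g_\psi(s^{(4)})\ge\tau+1$ and $g_\gamma(s^{(4)})^*\le\ell e^{-\tau}=T^*$. If $s$ is low, then $g_\psi(s^+)\ge n^2$, so (2) and (4) give $g_\gamma(s^+)\ge2^{m-1}g_\psi(s^+)\ge g_{\gamma'}(s)$. This proves (12).

By (12), (4) and (X1), every anchor satisfies
$$g_{\gamma'}(y^{(6)})<\max(1,t/\kappa),\qquad\text{and}\qquad g_{\gamma'}(y^{(6)})<1\ \text{ if }r>0.\tag{13}$$
If $r>0$, then (8), (13) and Lemma C.2 with $v=t$ give $\pi\le2/M$. Comparing with (11), we obtain $2^r\le2K$, which also holds when $r=0$.

Choose the integer $I$ with $MK\le2^{n-I}<2MK$. Then $I\le n-r=|\gamma'|$.

*Step 3: intermediate levels are rarely large.* Let $1\le i\le I$ and $\gamma'=\omega\omega'$ with $|\omega|=i$. Define $v$ by $g_{\omega'}(v)=2^{I-i}t$, so that
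$$v\ge2^{I-i}t/w_{\omega'}.\tag{14}$$
We claim that
$$P:=\mathbb P(A'^\omega\ge v)\le2^{-c_i},\qquad c_i=1+\min(i,I-i).\tag{15}$$

Put $y_0=\Lambda_{A'}(1)/2$, which we may assume is positive. By (13), $v>g_\omega(y_0^{(6)})$. Multilinearity gives $\Lambda_{A'^\omega}(1)=g_\omega(2y_0)$. Applying Markov's inequality to $1-e^{-A'^\omega}$ and using (4),
$$P\le\exp\big(v^*-g_\omega(2y_0)^*\big)\le\exp\big(-g_\omega(y_0^{(2)})^*\big).$$
So (15) holds unless $y_0^{(2)}$ is alive for $\omega$, which we now assume. Lemma B.1(c) then gives $v\ge1$.

*Wide prefixes: $w_\omega\ge n^2$.* Consider an anchor $(y,\kappa)$ with $\kappa\le v$. If $y^{(3)}$ is not alive for $\omega$, then $\kappa g_\omega(y^{(3)})\le2e^{-i-1}v$.

If it is alive, Lemma B.1(c) gives $g_\omega(y^{(6)})\ge n^2$. By (2),
$$g_{\gamma'}(y^{(6)})\ge\tfrac12w_{\omega'}\,g_\omega(y^{(6)})\ge1.$$
Then (13) and (14) give $\kappa g_\omega(y^{(3)})\le2^{i-I+1}v$. Lemma C.2 and (8) now prove (15).

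*Narrow prefixes: $w_\omega<n^2$.* Put $s=v/w_\omega$ and $y=-\ln\mathbb P(A'<s)$. A network of level at least $v$ has no minimal cut whose edges all have level below $s$. Hence $P\le\exp(-g_\omega(y)^*)$. It therefore suffices to derive a contradiction from the assumption that $y$ is alive for $\omega$.

Since $\bar\sigma_\omega\le2\log_2n<M/16$, Lemma B.1(c) shows that neither $y$ nor $y_0^{(2)}$ is low. Apply Lemma B.1(a) to $y_0^{(3)}$. Together with $v>g_\omega(y_0^{(6)})$, it gives $s\ge\max(1,\sigma_\omega)$. Thus $g_\omega(2s)\ge v$ and $g_{\gamma'}(2s)\ge t$.

We now have three facts:

- $g_\alpha(s^{(5)})\ge T$, by (12).
- $y<s$, because $(s,1)$ is not an anchor by (13).
- $s\le\tau$, because $y>0$ and $A'\le\tau$.

Lemma B.1(c) gives $g_\omega(y^{(3)})\ge i+1$. If $\omega$ were not a prefix of $\gamma$, then $r>0$ and $\omega'$ would consist of ones. This would contradict (13) for the anchor $(y,1)$. So $\omega$ is a prefix of $\gamma$, and (1), (2) give $g_\gamma(y^{(3)})^*\le\ell2^{-i}$. By (14), $\tau/s\le10w_\gamma2^{i-I}$. Therefore
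$$g_\gamma(y^{(3)})^*\,\tau/s\le10\cdot2^{n-I}\le20MK.\tag{16}$$

Write $\alpha=\psi\psi'$, where $\psi$ is the longest prefix with $g_\psi(y^{(3)})^*\le2n$. The pair $(y,\kappa)$ with $\kappa=s/\max(1,y)$ is an anchor. Lemmas C.1 and B.1(a) give
$$\Lambda_{B^\psi}(1/\kappa)\ge\tfrac12w_\psi y^{(11)}\ge\tfrac12w_\psi M^{10}\max(1,y).$$
By (8), $\mathbb P(B^\psi\ge w_\psi s^{(6)})\ge1/2$.

View the network of $\alpha$ as that of $\psi'$, with copies of $\psi$ as edges. We have $g_{\psi'}(w_\psi s^{(5)})\ge g_\alpha(s^{(5)})\ge T$. By Lemma B.2(a), some $E\le\ell_{\psi'}\tau/s$ of these edges reach $T$ at level $w_\psi s^{(6)}$.

If $\psi'$ is empty, we may take $E=1$. Otherwise $\psi'$ begins with $0$, and the maximality of $\psi$ together with (2) gives
$$\ell_{\psi'}\le g_\alpha(y^{(3)})^*\le g_\gamma(y^{(3)})^*.$$
In both cases $E\le20MK$, by (16). Hence $\mathbb P(B^\alpha\ge T)\ge2^{-20MK}$, contrary to our assumption. This proves (15).

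*Step 4: an exponential moment.* For $0\le i\le n-r$, write $\gamma'=\omega\omega'$ with $|\omega|=i$, and set
$$G_i=2^{i-I}\big(g_{\omega'}(\tilde A^\omega)/t-1\big)_+ .$$
Combining levels $L',L''$ by a symbol $c$ gives at most $\frac12(g_c(L')+g_c(L''))$. For $c=1$ this is an equality, and for $c=0$ it is the convexity of $s\mapsto s^*$. Since $g_{\omega'}$ is increasing and convex,
$$G_i\le G'_{i-1}+G''_{i-1},\tag{17}$$
where the two terms are independent copies of $G_{i-1}$.

We first bound $G_0$. Let $x>0$, define $s$ by $g_{\gamma'}(s)=t(1+2^Ix)$, and put $e^{-y^*}=\mathbb P(A'\ge s)$. Then $\mathbb P(G_0\ge x)\le e^{-y^*}$. This probability is zero unless $s\le\tau$.

For $s\le\tau$, we apply (12) and Lemma B.2 to $\alpha$:

- If $s$ is not low, part (a) at level $s^{(4)}$ uses at most $\ell\tau/s$ edges.
- If $s$ is low, part (b) at level $s^+$ uses at most $2^{n+1}t/g_{\gamma'}(s)$ edges.

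Since $g_{\gamma'}(s)\le w_\gamma s$, both numbers are at most $10\cdot2^nt/g_{\gamma'}(s)\le20MK/x$. By (X2), $y^*\ge2x$. Hence $\mathbb Ee^{G_0}\le2$.

For $1\le i\le I$, (10) and (15) give $\mathbb P(G_i>1)\le2^{-Mc_i}$. Put $\epsilon_i=4/(Mc_i)$ and $\theta_i=\prod_{j\le i}(1-\epsilon_j)$, with $\theta_0=1$. If $\mathbb Ee^{\theta_{i-1}G_{i-1}}\le4$, then (17) and Hölder's inequality give
$$\mathbb Ee^{\theta_iG_i}\le e+16^{1-\epsilon_i}\,\mathbb P(G_i>1)^{\epsilon_i}\le e+1<4.$$
Moreover $\sum_i\epsilon_i\le8(1+\ln(n+1))/M\le1/2$, so every $\theta_i\ge1/2$.

Apply (17) to the remaining steps, starting from $G_0$ if $I\le0$. We obtain
$$\mathbb Ee^{G_{n-r}/2}\le4^{2^{n-r-I}}.$$
The event $\tilde A^{\gamma'}\ge5t$ means $G_{n-r}\ge4\cdot2^{n-r-I}$. Therefore
$$\pi\le(4e^{-2})^{2^{n-r-I}}\le e^{-MK/2^{r+1}}.$$
Since $K/2^r\ge1/2$, this contradicts (11). ∎

## References

[1] E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 55(7):3051–3073, 2009.

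[2] R. Mori and T. Tanaka. Performance and construction of polar codes on symmetric binary-input memoryless channels. In *Proc. IEEE ISIT*, pages 1496–1500, 2009.

[3] I. Tal and A. Vardy. How to construct polar codes. *IEEE Trans. Inf. Theory*, 59(10):6562–6582, 2013.

[4] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich. Algebraic properties of polar codes from a new polynomial formalism. In *Proc. IEEE ISIT*, pages 230–234, 2016.

[5] C. Schürch. A partial order for the synthesized channels of a polar code. In *Proc. IEEE ISIT*, pages 220–224, 2016.

[6] M. Mondelli, S. H. Hassani, and R. Urbanke. Construction of polar codes with sublinear complexity. *IEEE Trans. Inf. Theory*, 65(5):2782–2791, 2019.

[7] W. Wu and P. H. Siegel. Generalized partial orders for polar code bit-channels. *IEEE Trans. Inf. Theory*, 65(11):7114–7130, 2019.

[8] T.-C. Lin and H.-P. Wang. Optimal self-dual inequalities to order polarized BECs. In *Proc. IEEE ISIT*, 2023. arXiv:2304.07664.

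[9] H.-P. Wang and C.-W. Chin. Density devolution for ordering synthetic channels. In *Proc. IEEE ISIT*, 2023. arXiv:2304.07667.

[10] H.-P. Wang and V.-F. Drăgoi. Fast methods for ranking synthetic BECs. In *Proc. IEEE ISIT*, 2023. arXiv:2304.11781.

[11] L. Yao, Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan, and Z.-M. Ma. New partial orders of polar codes for BMSC. arXiv:2404.06736, 2024.

[12] D. Sutter and J. M. Renes. Universal polar codes for more capable and less noisy channels and sources. arXiv:1312.5990, 2013.

[13] V. Drăgoi and V. Beiu. Studying the binary erasure polarization subchannels using network reliability. *IEEE Commun. Lett.*, 24(1):62–66, 2020.

[14] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[15] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. arXiv:1609.06877, 2016.

[16] R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.*, 25(3):1502–1513, 1997.
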